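# A Short Proof of the Error Bound for Learning from Candidate Labels, with a Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

Katsura and Uchida (2020) stated error bounds for one-versus-all and pairwise classification when each training pattern carries $N$ candidate labels out of $K$ classes. We observe that both losses are sums of antisymmetric comparisons between two classes. Comparisons inside the candidate set cancel, and one short argument then treats both losses and every $N$. It proves the pairwise bound with smaller constants. The one-versus-all bound is false as stated: we give counterexamples for $N=1$, $K\ge3$, and for $N=K-1$, $K$ odd. Our argument proves it with a smaller complexity term and with the confidence term multiplied by less than $2$. No smaller factor works for all $K$ and $N$. A separate refinement recovers the stated constants whenever $4\le N\le K-2$.

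## 1. Introduction

An *ordinary label* names the class of a pattern, and a *complementary label* names a class that is ruled out. Both are special cases of a set of $N$ *candidate labels* containing the true class, with $N=1$ and $N=K-1$ respectively. Ishida et al. (2017) bounded the error of learning from one complementary label. The main theorem of Katsura and Uchida (2020) extends this analysis to every $N$.

Their proof uses a counting lemma, a duality between candidate and complementary losses, a lemma on changing the candidate set, and a lemma on Rademacher complexity. The last two are proved separately for each loss, and the one-versus-all estimates split at $N=K/2$.

This paper replaces those steps by one cancellation. The one-versus-all loss is itself a pairwise loss, with a different antisymmetric comparison. Consequently, either candidate loss is a sum over the $N(K-N)$ pairs that have exactly one member in the candidate set. This formula gives both the range of the loss and its complexity. One application of McDiarmid's inequality finishes the proof, with no duality, no case distinction on $N$, and no union bound.

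The formula also exposes an incorrect constant, so the original theorem cannot be proved in its entirety. We prove its pairwise half at full strength and a corrected one-versus-all half for all $K$ and $N$. We also decide the validity of the original one-versus-all constant in all but three families of cases, listed in Section 6.

Section 2 reviews earlier proofs, and Section 3 recalls the setting and three classical inequalities. Section 4 gives the loss identity and the risk formula. Section 5 states the error bounds, Section 6 examines the original constants, and Section 7 concludes. The whole of the simplified proof is in Appendices A–C. Appendices D and E concern only the one-versus-all constant.

## 2. Related Work

The closest proofs are those of Ishida et al. (2017) and Katsura and Uchida (2020). Both estimate the complexity of the two loss classes separately and then bound a two-sided uniform deviation. The explicit candidate losses in (3) and (9) below appear, up to normalization, in the latter paper.

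For arbitrary losses, Ishida et al. (2019) gave an unbiased risk estimator from one complementary label. Cao et al. (2020) and Feng et al. (2020) allowed several such labels. Their error bounds have complexity coefficients of order $K^3/(K-N)$ times the Lipschitz constant of the multiclass loss, and do not give the constants considered here. Chiang and Sugiyama (2023) unified many risk formulas of this kind. Su et al. (2026) studied a related model of subset queries, again through a two-sided uniform deviation.

Our probabilistic tools are standard. So is comparing the empirical minimizer directly with the risk minimizer (see, e.g., Koltchinskii, 2006). The exchange coupling in Appendix D is the usual martingale method for sampling without replacement (see McDiarmid, 1989). Appendix E uses the familiar lower-bound device of a bias of order $n^{-1/2}$. The contributions here are the common treatment of the two losses, the counterexamples, and the increment estimate in Appendix D. We are not aware of an earlier correction of the theorem.

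## 3. Background

### 3.1 Supervised Learning from Ordinary Labels

Let $(x,y)$ have distribution $P$ on $\mathcal X\times\{1,\dots,K\}$, where $K\ge2$. We identify a classifier $f$ with its discriminant functions $(g_1,\dots,g_K)$, and write $g_k$ for $g_k(x)$ when the pattern is clear. The risk is $R(f)=\mathbb E\,\mathcal L(f(x),y)$. The one-versus-all (OVA) and pairwise (PC) losses are

$$
\mathcal L_{\rm OVA}(f(x),j)=\ell(g_j)+\frac1{K-1}\sum_{k\ne j}\ell(-g_k),
\qquad
\mathcal L_{\rm PC}(f(x),j)=\sum_{k\ne j}\ell(g_j-g_k).
$$

As in Katsura and Uchida (2020, Section 5), the function $\ell$ is odd, is $L$-Lipschitz, and satisfies $|\ell|\le1/2$.

### 3.2 Classical Inequalities

For a function class $\mathcal H$ and i.i.d. points $z_i$, put

$$
\mathfrak R_n(\mathcal H)=\mathbb E\sup_{h\in\mathcal H}\frac1n\sum_{i=1}^n\sigma_i h(z_i),
$$

where the $\sigma_i$ are independent uniform signs. Suprema are assumed measurable, and $0<\delta<1$ throughout.

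**Symmetrization** (Shalev-Shwartz and Ben-David, 2014, Lemma 26.2). For a uniformly bounded class $\mathcal H$,

$$
\mathbb E\sup_{h\in\mathcal H}\Big\{\mathbb Eh-\frac1n\sum_i h(z_i)\Big\}\le2\mathfrak R_n(\mathcal H).
$$

**Contraction** (ibid., Lemma 26.9). If $T\subset\mathbb R^n$ and each $\varphi_i:\mathbb R\to\mathbb R$ is $\lambda$-Lipschitz, then

$$
\mathbb E\sup_{t\in T}\sum_i\sigma_i\varphi_i(t_i)\le \lambda\,\mathbb E\sup_{t\in T}\sum_i\sigma_it_i .
$$

**Bounded differences** (McDiarmid, 1989). Let $F$ be a function of $n$ independent variables, and suppose that changing one variable changes $F$ by at most $a$. Then $F\le\mathbb EF+a\sqrt{n\ln(1/\delta)/2}$ with probability at least $1-\delta$.

## 4. Formulation

Fix $1\le N\le K-1$. A candidate set $Y$ is an $N$-element subset of $\{1,\dots,K\}$.

### 4.1 A Common Form of the Loss Functions

The normalized candidate loss is

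$$
h_f(x,Y)=\frac{K-1}{K-N}\sum_{j\in Y}\mathcal L(f(x),j).\tag{1}
$$

Define a comparison $D$ and two constants $b,\kappa$ by the following table.

| Loss | $D(s,t)$ | $b$ | $\kappa$ |
|---|---|---|---|
| OVA | $\ell(s)-\ell(t)$ | $1$ | $1$ |
| PC | $(K-1)\,\ell(s-t)$ | $(K-1)/2$ | $K-1$ |

In both rows, $D(s,t)=-D(t,s)$ and $|D|\le b$. Also, since $\ell$ is odd,

$$
(K-1)\,\mathcal L(f(x),j)=\sum_{k=1}^K D(g_j,g_k).\tag{2}
$$

**Lemma 1.** *For either loss, $\sum_{j=1}^K\mathcal L(f(x),j)=0$ and*

$$
h_f(x,Y)=\frac1{K-N}\sum_{j\in Y}\sum_{k\notin Y}D(g_j,g_k).\tag{3}
$$

*In particular, $|h_f|\le Nb$.*

### 4.2 Generation Probability

The candidate set is assumed to have distribution

$$
P(Y\mid x)=\binom{K-1}{N-1}^{-1}\sum_{y\in Y}P(y\mid x).
$$

Equivalently, one draws $(x,y)$ from $P$ and forms $Y$ by adding to $y$ a uniformly chosen set of $N-1$ other classes. In this description,

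$$
\Pr(k\in Y\mid x,y)=\frac{N-1}{K-1}+\frac{K-N}{K-1}\,\mathbb 1[k=y].\tag{4}
$$

### 4.3 Classification Risk

Equation (4) gives the risk formula of Katsura and Uchida directly. Their statement leaves the expectation in the second term implicit.

**Theorem 2.** *For any integrable loss $\mathcal L$, any $\xi_1>0$, and any $\xi_2\in\mathbb R$,*

$$
R(f)=\frac{K-1}{\xi_1(K-N)}\,\mathbb E\Big[\xi_1\sum_{k\in Y}\mathcal L(f(x),k)+\xi_2\Big]
-\frac{N-1}{K-N}\,\mathbb E\sum_{k=1}^K\mathcal L(f(x),k)-\frac{\xi_2(K-1)}{\xi_1(K-N)}.
$$

*In particular, $R(f)=\mathbb Eh_f$ for the OVA and PC losses.*

## 5. Statistical Analysis

### 5.1 Notation

Given i.i.d. examples $z_i=(x_i,Y_i)$, let $\hat R(f)=\frac1n\sum_{i=1}^n h_f(z_i)$. Let $\mathcal G$ be a class of discriminant functions. Let $f^*$ and $\hat f$ minimize $R$ and $\hat R$ over $\mathcal G^K$, as in the original proof. Write

$$
\mathcal E=R(\hat f)-R(f^*),\qquad
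r_\delta=\sqrt{\frac{2\ln(1/\delta)}n},\qquad
\widetilde N=\min(N,K-N),\qquad
B_0=\frac{K\widetilde N}{K-N}.
$$

The theorem of Katsura and Uchida (2020, Section 5.2) asserts that each of the following holds with probability at least $1-\delta$:

$$
\text{OVA:}\qquad \mathcal E\le\frac{4K(K+\widetilde N)}{K-N}L\mathfrak R_n(\mathcal G)+B_0\,r_{\delta/2},\tag{5}
$$

$$
\text{PC:}\qquad \mathcal E\le\frac{8K(K-1)^2}{K-N}L\mathfrak R_n(\mathcal G)+N(K-1)\,r_{\delta/2}.\tag{6}
$$

### 5.2 Evaluation of the Error Bound

**Theorem 3.** *For either loss and all $1\le N\le K-1$, with probability at least $1-\delta$,*

$$
\mathcal E\le\frac{2K(K-1)}{K-N}\,\kappa L\mathfrak R_n(\mathcal G)+2Nb\,r_\delta.\tag{7}
$$

For PC, $2Nb=N(K-1)$. Hence (7) implies (6), with one quarter of its complexity term and with $r_\delta$ in place of the larger $r_{\delta/2}$.

For OVA, the complexity term of (7) is less than half that of (5). The coefficient of $r_\delta$ is

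$$
2N=\frac{2\max(N,K-N)}{K}\,B_0<2B_0,
$$

and it equals $B_0$ when $N=K/2$. At $N=K-1$, Theorem 3 also implies both error bounds of Ishida et al. (2017, Theorem 6).

Away from the extreme values of $N$, the randomness of the candidate set improves the OVA coefficient.

**Theorem 4.** *For the OVA loss, (7) remains true with $2Nb$ replaced by $\sqrt V$, where*

$$
V=\frac{(N+3)^2}4+\min(N-1,K-N)\Big(\frac K{K-N}\Big)^2.
$$

*Consequently, (5) holds as stated when $4\le N\le K-2$. It also holds when $N=3$, $5\le K\le25$, and when $N=2$, $4\le K\le6$.*

## 6. Validation of the Stated Constants

The original proof of (5) bounds the change in loss when $Y$ is replaced and $x$ is fixed. It then uses this bound in McDiarmid's inequality, where $x$ is replaced as well. By (3), the OVA loss $h_f$ can range over an interval of length $2N$, whereas that step uses $B_0$. The next result shows that the statement itself is affected.

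**Proposition 5.** *Fix $K$ and $N$, and use the OVA loss with $\ell(z)=\max(-\frac12,\min(\frac12,-z))$. Suppose that $A,B\ge0$ are such that, for all $P,\mathcal G,n,\delta$,*

$$
\Pr\big(\mathcal E\le A\,\mathfrak R_n(\mathcal G)+B\,r_{\delta/2}\big)\ge1-\delta.
$$

1. *If $N=1$, then $B\ge2$.*
2. *If $N=K-1$ and $K$ is odd, then $B\ge\sqrt{K^2+1}$.*

Here $B_0$ equals $K/(K-1)$ in the first case and $K$ in the second. Thus (5) is false for $N=1$, $K\ge3$, and for $N=K-1$, $K$ odd. Enlarging its complexity coefficient cannot repair it.

The first case also shows that the coefficient $2N$ in Theorem 3 is optimal at $N=1$ for every $K$. Since $K/(K-1)\to1$, no factor smaller than $2$ in front of $B_0$ repairs (5) for all $K$ and $N$.

We do not decide whether (5) holds with exactly the coefficient $B_0$ in the remaining cases:

- $N=2$ and $K\ge7$;
- $N=3$ and $K\ge26$;
- $N=K-1$ and $K\ge4$ is even.

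In all three, Theorem 4 proves it with $1.35B_0$ in place of $B_0$.

## 7. Conclusion

Writing both losses as sums of antisymmetric comparisons reduces their error analysis to one cancellation and three classical inequalities. This proves a stronger form of the pairwise bound of Katsura and Uchida, together with a corrected one-versus-all bound, for every number of candidate labels. The best one-versus-all confidence coefficient for $N\ge2$ remains to be determined.

## Appendix A. Proof of Lemma 1

Sum (2) over $j$ in any set of classes. The terms with $k$ in the same set cancel by antisymmetry. Taking the set of all classes gives the first assertion, and taking $Y$ gives (3). The sum in (3) has $N(K-N)$ terms, so $|h_f|\le Nb$. ∎

## Appendix B. Proof of Theorem 2

Multiply (4) by $\mathcal L(f(x),k)$, sum over $k$, and take expectations:

$$
\mathbb E\sum_{k\in Y}\mathcal L(f(x),k)=\frac{N-1}{K-1}\,\mathbb E\sum_{k=1}^K\mathcal L(f(x),k)+\frac{K-N}{K-1}R(f).
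$$

Solve for $R(f)$. For OVA and PC, the sum over all classes vanishes by Lemma 1. ∎

## Appendix C. Proof of Theorem 3

Since $\hat R(\hat f)\le\hat R(f^*)$,

$$
\mathcal E\le\Delta:=\sup_f\{R(f)-\hat R(f)\}+\hat R(f^*)-R(f^*).
$$

Because $|h_f|\le Nb$, replacing one example changes $\Delta$ by at most $4Nb/n$. Hence $\Delta\le\mathbb E\Delta+2Nb\,r_\delta$ with probability at least $1-\delta$.

It remains to bound $\mathbb E\Delta$. By Theorem 2, $\hat R(f^*)-R(f^*)$ has mean zero. Put $\epsilon_i^{jk}=\mathbb 1[j\in Y_i]-\mathbb 1[k\in Y_i]\in\{-1,0,1\}$, so that (3) reads

$$
h_f(z_i)=\frac1{K-N}\sum_{j<k}\epsilon_i^{jk}D(g_j(x_i),g_k(x_i)).
$$

Symmetrization gives

$$
\mathbb E\Delta\le\frac2{K-N}\sum_{j<k}\mathbb E\sup_{g,g'\in\mathcal G}\frac1n\sum_i\sigma_i\epsilon_i^{jk}D(g(x_i),g'(x_i)).
$$

Given the sample, the maps $\pm\epsilon_i^{jk}\ell$ are $L$-Lipschitz. For OVA, split the supremum into the terms in $g$ and in $g'$, and apply contraction to each. For PC, apply contraction to $g-g'$ and then split, using that $-\sigma$ has the same law as $\sigma$. Either way, each expectation on the right is at most $2\kappa L\mathfrak R_n(\mathcal G)$. There are $K(K-1)/2$ of them, so

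$$
\mathbb E\Delta\le\frac{2K(K-1)}{K-N}\,\kappa L\mathfrak R_n(\mathcal G).\tag{8}
$$

This proves (7). ∎

## Appendix D. Proof of Theorem 4

We keep $\Delta$ and (8), and sharpen only the concentration step. We use the Azuma–Hoeffding inequality in the following form (McDiarmid, 1989). Suppose that the $j$th increment of a martingale lies, given the past, in an interval of length $a_j$, where the $a_j$ are constants. Then the sum of the increments is at most $\sqrt{\frac12\ln(1/\delta)\sum_ja_j^2}$ with probability at least $1-\delta$.

For OVA, (3) becomes

$$
h_f(x,Y)=\langle w(Y),u_f(x)\rangle,\qquad
u_f(x)=\big(\ell(g_k(x))\big)_{k=1}^K,\qquad
w_k(Y)=\frac{K\,\mathbb 1[k\in Y]-N}{K-N}.\tag{9}
$$

Here $\|u_f\|_\infty\le1/2$ and $\|w(Y)\|_1=2N$. Let $e_y$ be the $y$th unit vector and $\mathbf 1$ the vector of ones. By (4),

$$
\bar w(y):=\mathbb E[w(Y)\mid x,y]=\frac{Ke_y-\mathbf 1}{K-1},\qquad \|\bar w(y)\|_1=2.\tag{10}
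$$

Put $c=K/(K-N)$ and $m=\min(N-1,K-N)$. Given $(x_i,y_i)$, the set $Y_i$ is determined by $m$ uniform draws without replacement from the classes other than $y_i$: one draws either the other candidates or the excluded classes, whichever are fewer. Consider the Doob martingale of $n\Delta$ that reveals, for $i=1,\dots,n$, first $(x_i,y_i)$ and then these draws one at a time.

Fix the first $i-1$ examples. Set $A_f=nR(f)-\sum_{j\ne i}h_f(z_j)$ and

$$
\phi_x(w)=\mathbb E\Big[\sup_f\{A_f-\langle w,u_f(x)\rangle\}-\sup_fA_f\Big],
$$

where the expectation is over $z_{i+1},\dots,z_n$. The function $\phi_x$ is convex, vanishes at $0$, and is $\frac12$-Lipschitz for $\|\cdot\|_1$. Up to an additive term depending only on the first $i-1$ examples, the conditional expectation of $n\Delta$ given the first $i$ examples is

$$
\psi(x_i,Y_i),\qquad\text{where}\quad \psi(x,Y)=\phi_x(w(Y))+\langle w(Y),u_{f^*}(x)\rangle.
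$$

*Revealing $(x_i,y_i)$.* Jensen's inequality and (10) give

$$
-1\le\phi_x(\bar w(y))\le\mathbb E[\phi_x(w(Y))\mid x,y]\le N,
\qquad
|\langle\bar w(y),u_{f^*}(x)\rangle|\le1.
$$

Thus $\mathbb E[\psi\mid x,y]\in[-2,N+1]$, and this increment lies in an interval of length $N+3$.

*Revealing a draw.* Take two possible values of the next draw, and couple their continuations by transposing these two classes. The resulting candidate sets are equal or differ by one exchange. Their vectors $w$ are then at distance at most $2c$ in $\|\cdot\|_1$, so their values of $\psi$ differ by at most $2c$. This increment therefore lies in an interval of length $2c$.

The squared lengths sum to $n\big((N+3)^2+4mc^2\big)=4nV$. Hence $\Delta\le\mathbb E\Delta+\sqrt V\,r_\delta$ with probability at least $1-\delta$.

Finally, (5) follows whenever $V\le B_0^2$.

- If $K/2<N\le K-2$, then $V\le(K+1)^2/4+K^2/2\le K^2=B_0^2$.
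- If $N\le K/2$, then $B_0=cN$, and the condition reads $(N+3)^2/4\le c^2(N^2-N+1)$. For $N\ge4$ this holds because $c\ge1$ and $3N^2-10N-5\ge0$. For $N=3$ it is $c^2\ge9/7$, which holds for $K\le25$. For $N=2$ it is $c^2\ge25/12$, which holds for $K\le6$.

In the three cases left open in Section 6, the same formulas bound $V/B_0^2$ by $29/16$, $11/9$, and $25/16$ respectively. Each is less than $1.35^2$. ∎

## Appendix E. Proof of Proposition 5

Take $\mathcal X=\{-1,1\}$ and $\mathcal G=\{x\mapsto x/2,\ x\mapsto-x/2\}$. For every $P$,

$$
\mathfrak R_n(\mathcal G)=\frac1{2n}\,\mathbb E\Big|\sum_i\sigma_i\Big|\le\frac1{2\sqrt n}.
$$

A classifier is a sign vector $s$, with $g_k(x)=s_kx/2$. By (9), its loss is $-\frac12\langle s,W\rangle$, where $W=x\,w(Y)$. Let $\overline W$ be the sample mean of $W$. Then

$$
\mathcal E=\|\mathbb EW\|_1\quad\text{whenever}\quad \overline W_k\,\mathbb EW_k<0\ \text{ for every }k.\tag{11}
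$$

Below, $t>0$ is fixed while $n\to\infty$. We write $\Phi$ for the standard normal distribution function, which satisfies $\ln\Phi(-t)\sim-t^2/2$ as $t\to\infty$.

**The case $N=1$.** Let $y=1$ always, and let $\mathbb Ex=t/\sqrt n$. Then $w(Y)$ is a fixed vector with nonzero coordinates and $\|w(Y)\|_1=2$. By (11), $\mathcal E=2t/\sqrt n$ whenever $\sum_ix_i<0$. The central limit theorem shows that the probability of this event tends to $\Phi(-t)$.

Choose $\delta=\Phi(-t)/2$. For large $n$, the event has probability greater than $\delta$, so the assumed bound forces

$$
2t\le A/2+B\sqrt{2\ln\big(4/\Phi(-t)\big)}.
$$

Dividing by $t$ and letting $t\to\infty$ gives $B\ge2$.

**The case $N=K-1$, $K$ odd.** Now $w(Y)=\mathbf 1-Ke_{\bar y}$, where $\bar y$ is the excluded class. Let $P_0$ be the distribution with $x$ uniform and $y=1$. Under $P_0$, the vector $W$ has mean zero and covariance $\Sigma=\mathbb E[ww^\top]$.

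Choose signs $d_1,\dots,d_K$ with $d_1=1$ and $\sum_{k\ge2}d_k=0$, and put $v=\Sigma d$. Since $\langle d,w\rangle=1-Kd_{\bar y}$ and $\bar y$ is uniform on $\{2,\dots,K\}$,

$$
v_1=1,\qquad v_k=\frac{K^2d_k-1}{K-1}\quad(k\ge2).
$$

Thus $v_k$ has the sign of $d_k$, $\sum_kv_k=0$, and

$$
\tau^2:=\langle d,\Sigma d\rangle=\|v\|_1=K^2+1.
$$

Let $Q$ give probability $|v_k|/\tau^2$ to $(x,y)=(d_k,k)$. By (10), $\mathbb E_QW=Kv/((K-1)\tau^2)$. For large $n$, take

$$
P=(1-\eta)P_0+\eta Q,\qquad \eta=\frac{(K-1)\tau^2t}{K\sqrt n}.
$$

Then $\mathbb EW=tv/\sqrt n$, and the covariance of $W$ tends to $\Sigma$. The central limit theorem for bounded triangular arrays gives $\sqrt n\,\overline W\Rightarrow tv+G$, where $G$ is centered Gaussian with covariance $\Sigma$.

The variable $\zeta=\langle d,G\rangle/\tau$ is standard normal and is independent of $G'=G-\zeta v/\tau$. Choose $\rho>0$, independent of $t$, such that $\max_k|G'_k/v_k|\le\rho$ with probability at least $1/2$. If this holds and $\zeta<-\tau(t+\rho)$, then

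$$
\frac{(tv+G)_k}{v_k}=t+\frac\zeta\tau+\frac{G'_k}{v_k}<0\qquad\text{for every }k.
$$

These inequalities define an open set. By weak convergence and (11),

$$
\liminf_{n\to\infty}\Pr\big(\mathcal E=t\tau^2/\sqrt n\big)\ge\tfrac12\Phi(-\tau(t+\rho)).
$$

Taking $\delta=\frac14\Phi(-\tau(t+\rho))$ forces

$$
t\tau^2\le A/2+B\sqrt{2\ln\big(8/\Phi(-\tau(t+\rho))\big)}.
$$

Dividing by $t$ and letting $t\to\infty$ gives $\tau^2\le B\tau$, that is, $B\ge\sqrt{K^2+1}$. ∎
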